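# No Complete Calculus of Rules for Cones in Any Fixed Dimension Above Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closed convex cones, with intersection, closed sum and polarity, model a non-distributive logic that is used to embed ontologies in Euclidean space. An embedding lives in a space of some fixed dimension $n$, and we ask which inference rules hold there. For $n\le 2$ the set of valid rules is decidable. We prove that for every fixed $n\ge 3$ it is $\Pi^1_1$-complete, even for rules that use only meet, join, top and bottom. For polyhedral cones it is $\Pi^0_1$-complete. No ortholattice of cones in $\mathbb R^n$, $n\ge3$, that includes the rational polyhedral cones has an effective, sound and complete calculus of rules. The reason is that finitely many inclusions between unknown planar convex sets can enforce an infinite ruler construction.

## 1 Introduction

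Geometric approaches to knowledge representation interpret concepts as subsets of a Euclidean space. Closed convex cones are attractive for this purpose because polarity equips them with a negation [18]. Once arbitrary cones are admitted, distributivity is lost, and one needs to know which inferences remain correct.

Leemhuis, Özçep and Wolter [13] began the search for these inferences. They showed that cones violate many familiar weakenings of distributivity, and they proposed adding a rule of partial orthomodularity to Goldblatt's minimal orthologic [6]. Their stated goal was to find enough rules to characterise cones, in analogy with the role of orthomodularity for subspaces.

This paper examines that goal when the dimension is fixed, as it is in any particular embedding. The analogy with subspaces suggests a positive outcome. The ortholattice of subspaces of $\mathbb R^n$ has a decidable first-order theory [5,10], and minimal orthologic with finitely many premises can be decided in polynomial time [8]. We show that, from dimension three on, the rules of cones cannot even be enumerated.

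For every fixed $n\ge3$ we prove three results.

1. Finite systems of inclusions between closed convex cones in $\mathbb R^n$ define exactly the $\Sigma^1_1$ subsets of $[0,1]^m$, where numbers are represented by rays (Theorem 1).
2. The set of rules valid for closed convex cones in $\mathbb R^n$ is $\Pi^1_1$-complete. The bound on the dimension is sharp (Theorem 2).
3. The rules valid for polyhedral cones in $\mathbb R^n$ form a $\Pi^0_1$-complete set. No recursively enumerable set of rules is both sound for rational polyhedral cones and complete for closed convex cones in $\mathbb R^n$ (Theorem 3).

The lower bounds do not use negation. They do use premises and the fixed dimension. We make no complexity claim about premise-free sequents or about the rules common to all dimensions.

Section 2 fixes notation. Section 3 revisits partial orthomodularity and then states the results with proof sketches. Section 4 discusses related work, and Section 5 concludes. The appendix contains the full proofs.

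## 2 Preliminaries

### 2.1 Cones

Let $\mathcal C_n$ be the set of closed convex cones in $\mathbb R^n$, ordered by inclusion. It is an ortholattice with $\mathbf 0=\{0\}$, $\mathbf 1=\mathbb R^n$ and
$$a\wedge b=a\cap b,\qquad a\vee b=\overline{a+b},\qquad a^\circ=\{x:\langle x,y\rangle\le0\text{ for all }y\in a\}.$$
The closure in the join can be omitted if $a\cap(-b)=\{0\}$. The finitely generated, or *polyhedral*, cones form a subortholattice $\mathcal P_n$. Those generated by finitely many rational vectors form a subortholattice $\mathcal Q_n$.

A *positive basis* of $\mathbb R^n$ is a minimal set that generates $\mathbb R^n$ as a convex cone. By a theorem of C. Davis [3], it has at most $2n$ elements. If it has exactly $2n$, then up to positive factors it is $\{\pm e_1,\dots,\pm e_n\}$ for a linear basis $e_1,\dots,e_n$.

### 2.2 Systems and Rules

Terms are built from variables and $\mathbf 0,\mathbf 1$ by $\wedge,\vee,{}^\circ$. A *system* is a finite set of inclusions $t\le t'$ between terms, and an equation abbreviates two inclusions. A *rule* $\Delta\Rightarrow t\le t'$ has a system $\Delta$ of premises and one inclusion as its conclusion. Systems and rules without ${}^\circ$ are *negation-free*.

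A rule is *valid* in an ortholattice $\mathcal D$ if every solution of its premises in $\mathcal D$ satisfies its conclusion. We write $\operatorname{Rul}(\mathcal D)$ for the set of valid rules. Reading $\le$ as $\vdash$, the set $\operatorname{Rul}(\mathcal C_n)$ consists of the rules that hold in all cone-based orthomodels of [13] over $\mathbb R^n$. In a nontrivial ortholattice, $\Delta$ is unsolvable iff $\Delta\Rightarrow\mathbf 1\le\mathbf 0$ is valid.

### 2.3 Degrees of Undecidability

We use the effective (lightface) classes of [19]. A set is $\Pi^0_1$ if its complement is recursively enumerable. It is $\Sigma^1_1$ if it is defined by existential quantifiers over reals or functions followed by an arithmetical condition. The $\Pi^1_1$ sets are the complements of the $\Sigma^1_1$ sets. Completeness refers to computable many-one reductions.

We also use Tarski's theorem that the first-order theory of the real field is decidable [21], and the Davis–Putnam–Robinson–Matiyasevich theorem [15]. By the latter, the integer polynomials without a zero in the natural numbers form a $\Pi^0_1$-complete set.

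## 3 Limits of a Logic of Cones

### 3.1 A Cone Counterexample for Partial Orthomodularity

The rule (pOM) of [13] reads
$$b\le a,\quad a^\circ\vee b\le c,\quad b\vee c^\circ=(a\wedge c)\vee c^\circ\quad\Rightarrow\quad a\wedge(a^\circ\vee b)\le b .$$
Theorem 1 of [13] asserts it for all dimensions. That statement needs correction, and nothing below relies on it.

**Proposition 1.** *For $n\ge3$, (pOM) fails in $\mathcal Q_n$.*

*Proof.* In standard coordinates put
$$a=\{x_1\le0\},\qquad c=\{x_2\le0\},\qquad b=\{x_1\le0,\ x_2\le0,\ |x_3|\le-x_1-x_2\}.$$
Then $a^\circ$ and $c^\circ$ are the rays through $e_1$ and $e_2$. Every vector of $c$ enters $b$ when a large multiple of $e_1$ is subtracted, so $a^\circ\vee b=c$. Symmetrically, $b\vee c^\circ=a=(a\wedge c)\vee c^\circ$. Thus the premises hold. But $e_3$ lies in $a\wedge c$ and not in $b$. ∎

Here $a\wedge b^\circ=c^\circ$. So the same cones refute the two-variable rule of partial orthomodularity from [14], as stated in [16, Def. 2.1].

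### 3.2 What Inclusions Between Cones Can Express

Throughout this subsection $n\ge3$ is fixed. The *frame* of a linear basis $e_1,\dots,e_n$ consists of the rays through the $\pm e_i$ and through $e_1+e_2+e_3$. Given a frame, write $(x,y,t)$ for $xe_1+ye_2+te_3$, and let $E$ be the space of these vectors. Inside $E$ put
$$E^+=\{t\ge0\},\qquad \Lambda=\{t=0\},\qquad \omega=\mathbb R_{\ge0}\,e_2 .$$
All of these are joins of rays of the frame.

We identify the *point* $(x,y)$ with the ray through $(x,y,1)$, and the *number* $x$ with the point $(x,0)$. For a line $\ell$ with equation $y=\mu x+c$ and a number $M$, put
$$H_\ell=\{t\ge0,\ y\ge\mu x+ct\},\qquad Z_M=\{t\ge0,\ x\le Mt\}.$$

**Proposition 2.** *With auxiliary variables, negation-free systems over $\mathcal C_n$ can express that given variables form a frame. Relative to that frame they can express:*

- *that a variable is a number;*
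- *polynomial equations and weak inequalities between numbers, with rational coefficients;*
- *that a variable is the point $(a,b)$, the cone $H_{y=ax+b}$, or the cone $Z_a$, for number variables $a,b$.*

*For the standard frame and rational numbers, the auxiliary cones can be taken in $\mathcal Q_n$.*

*Proof sketch.* The equality case of Davis's theorem forces $2n$ cones to be rays. Von Staudt's constructions then supply arithmetic. ∎

A system with a frame and number variables $x_1,\dots,x_m$ *defines* the set of values that $(x_1,\dots,x_m)$ takes in its solutions in $\mathcal C_n$. Proposition 2 only yields semialgebraic sets. The central step is to go further by following the entire orbit of a piecewise affine map.

**Definition 1.** A *box map* $(S,F,\rho)$ consists of

- a nonempty finite union $S\subseteq\mathbb R^d$ of pairwise disjoint compact rational boxes, which may be degenerate;
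- a map $F:S\to\mathbb R^d$ that is affine with rational coefficients on each box;
- a map $\rho:S\to\{1,\frac12\}$ that is constant on each box.

If all iterates $s_k=F^k(s)$ of $s$ lie in $S$, put $\varepsilon_0=1$ and $\varepsilon_{k+1}=\rho(s_k)\varepsilon_k$. Such an $s$ is *divergent* if $\sum_k\varepsilon_k=\infty$. It is *$N$-slow* if $\varepsilon_{k+N}\ge\varepsilon_k/2$ for all $k$.

**Proposition 3.** *For every box map there are an integer $N\ge1$ and a negation-free system such that the set defined by the system consists of divergent points and contains all divergent $N$-slow points.*

*Proof sketch.* We design a finite figure of points and lines that encodes a state $s$, computes $F(s)$, and produces the starting data for the next copy of itself. The copies are laid out along a convex curve whose slope increases by $2\varepsilon_k$ in step $k$.

One variable collects every $N$th copy of a given point in a convex hull. Another collects every $N$th copy of a given half-plane in an intersection. Finitely many inclusions then force every step of the construction. A final inclusion says that the slope tends to infinity. ∎

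**Theorem 1.** *Let $n\ge3$. A set $W\subseteq[0,1]^m$ is defined by a system over $\mathcal C_n$ iff it is $\Sigma^1_1$. The system can be chosen negation-free.*

*Proof sketch.* Membership in a $\Sigma^1_1$ set means that some machine, given a suitable oracle, signals infinitely often. A box map simulates the machine, and the weights $\varepsilon_k$ turn this condition into divergence. ∎

### 3.3 The Rules of a Fixed Dimension

**Theorem 2.** *$\operatorname{Rul}(\mathcal C_n)$ is decidable for $n\le2$ and $\Pi^1_1$-complete for every $n\ge3$. Hardness holds already for negation-free rules with conclusion $\mathbf 1\le\mathbf 0$.*

*Proof sketch.* For $n\le2$ apply Tarski's theorem. For $n\ge3$ apply Theorem 1 to a $\Sigma^1_1$-complete set. ∎

The solutions behind Theorem 2 have infinitely many extreme rays. Restricting to cones that a computer can store lowers the complexity, but it does not restore a calculus.

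**Theorem 3.** *Let $n\ge3$. From an integer polynomial $P$ one can compute a negation-free system that has a solution in $\mathcal Q_n$ if $P$ has a zero in the natural numbers, and no solution in $\mathcal C_n$ otherwise. Consequently every set $R$ with*
$$\operatorname{Rul}(\mathcal C_n)\subseteq R\subseteq\operatorname{Rul}(\mathcal Q_n)$$
*is $\Pi^0_1$-hard. The sets $\operatorname{Rul}(\mathcal P_n)$ and $\operatorname{Rul}(\mathcal Q_n)$ are $\Pi^0_1$-complete.*

*Proof sketch.* Run the construction along a parabola and cut it off at a variable distance. This defines the natural numbers by a system with rational polyhedral solutions. ∎

**Corollary 1.** *Let $n\ge3$.*

1. *If $\mathcal Q_n\subseteq\mathcal D\subseteq\mathcal C_n$ is a subortholattice, then no calculus with a recursively enumerable set of derivations derives exactly $\operatorname{Rul}(\mathcal D)$.*
2. *Some systems are solvable in $\mathcal C_n$ but not in $\mathcal P_n$.*
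3. *For systems solvable in $\mathcal P_n$, no computable function of the system bounds the number of generators needed.*

*Proof.* A $\Pi^0_1$-hard set is not recursively enumerable, which gives (1). The solvability problems of $\mathcal C_n$ and $\mathcal P_n$ have different complexity, which gives (2). A bound as in (3) would make solvability in $\mathcal P_n$ decidable by Tarski's theorem. ∎

## 4 Related Work

The search for rules of cones began in [13] and was continued in [14]. McDonald [16] gives a duality for the resulting lattices. Bergman [1] studies identities of lattices of convex sets in a fixed dimension.

The closest complexity results concern subspaces. Herrmann and Ziegler [10] show that satisfiability for subspaces of $\mathbb R^n$ is NP-complete for $n=2$ and equivalent to the existential theory of the reals for each $n\ge3$. Our use of von Staudt's constructions follows theirs.

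The closest undecidability results for convex sets concern full first-order theories. They go back to Grzegorczyk [7]. Tressl [22] interprets the real field with a predicate for the natural numbers in lattices of convex sets. E. Davis [4] defines the affine-invariant analytical relations from contact and convexity. These results allow nested quantifiers, whereas a system is only an existentially quantified conjunction of inclusions.

Without quantifiers, Bukh and Jeffs [2] prove that the Boolean intersection patterns of closed convex sets in the plane are decidable, by bounding the size of polygonal realisations. Corollary 1 shows that no such bound exists for our systems, which also have joins. Kontchakov, Nenov, Pratt-Hartmann and Zakharyaschev [12] prove undecidability for quantifier-free constraints with connectedness on regions that need not be convex. Their work also uses the device of distributing an infinite sequence of pieces periodically among finitely many variables.

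Simulating machines by piecewise affine maps is standard [11,20], and so is obtaining $\Sigma^1_1$-hardness from a recurrence condition [9]. The new ingredient here is the self-reproducing figure of Appendices A.2–A.4, which enforces such a simulation by meets and joins of convex sets.

## 5 Conclusion

In each fixed dimension above two, no effective list of rules captures closed convex cones, or even polyhedral cones. A reasoner for such embeddings must be incomplete or restrict the problem, for example by bounding the number of generators of each cone. Our constructions depend on premises, and we leave open whether the premise-free sequents valid in $\mathcal C_n$ are decidable for $n\ge3$.

## A Proofs

### A.1 Proof of Proposition 2

**Nonzero cones.** A cone $x$ is nonzero iff there are $y,w,w'$ with
$$x\vee y=\mathbf 1,\qquad y\wedge w=y\wedge w'=\mathbf 0,\qquad w\vee w'=\mathbf 1 .$$
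If $x=\mathbf 0$, these equations give $y=\mathbf 1$ and $w=w'=\mathbf 0$, a contradiction. If $0\ne v\in x$, take complementary subspaces $w,w'$ neither of which contains $v$, and a sufficiently narrow cone $y$ with $-v$ in its interior. All three can be chosen in $\mathcal Q_n$.

**Rays.** Require of $2n$ variables $c_i^\pm$ that they are nonzero, that their join is $\mathbf 1$, and that each meets the join of the others in $\mathbf 0$.

A dense convex subset of $\mathbb R^n$ is all of $\mathbb R^n$, so the union of these cones contains a positive basis. Every cone contributes to it, since otherwise the others would have join $\mathbf 1$ and that cone would be zero. Distinct cones meet in $\mathbf 0$. By Davis's theorem, the positive basis is therefore $\{\pm e_i\}$ up to scaling, with one vector in each cone.

Each cone is a ray. To see this, suppose by symmetry that the cone containing $e_1$ also contains a vector $v$ with positive $e_2$-coordinate. Then $e_2$ is a nonnegative combination of $v$ and the $\pm e_j$ with $j\neq2$. So the cone containing $e_2$ meets the join of the others, a contradiction. Hence the cone containing $e_1$ lies in $\mathbb Re_1$, and it does not contain $-e_1$.

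For all $i\ne j$ and all signs, also require a nonzero cone below $c_i^\pm\vee c_j^\pm$ that meets both rays in $\mathbf 0$. Such a cone exists exactly when the two rays are not opposite. This forces $c_i^-=-c_i^+$.

Conversely, every linear basis gives a solution, with auxiliary cones in $\mathcal Q_n$ if the basis is rational. Using fresh copies of this system, we can say that a variable is a ray and name its opposite, hence also the subspace it spans. A frame is completed by a ray below $c_1^+\vee c_2^+\vee c_3^+$ that meets the join of any two of these three rays in $\mathbf 0$.

**Arithmetic.** A point is a ray $p\le E^+$ with $p\wedge\Lambda=\mathbf 0$. It is a number if $p\le c_1^+\vee c_1^-\vee c_3^+$, and a nonnegative number if $p\le c_1^+\vee c_3^+$.

The subspaces of $E$ form a projective plane, in which the frame gives a quadrangle. Von Staudt's constructions (see [10, Sect. 3]) express the subspaces spanned by $a+b$, $ab$ and $(a,b)$ as lattice terms in the quadrangle and the subspaces spanned by $a$ and $b$. This gives polynomial equations, weak inequalities and points.

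Finally, let $L$ be the subspace spanned by the points $(0,b)$ and $(1,a+b)$. Then
$$H_{y=ax+b}=\omega\vee(0,b)\vee(\Lambda\wedge L),\qquad Z_a=(a,0)\vee c_1^-\vee c_2^+\vee c_2^- .$$
Rational data give rational auxiliary cones throughout. ∎

### A.2 Figures and Their Inclusions

Fix a frame and a nonempty set $S$ of parameters. From now on all lines are non-vertical. A *parametric point* is a bounded function $S\to\mathbb R^2$. A *parametric line* is a line whose slope and intercept are bounded functions on $S$. Ordinary points and lines count as constant ones. We usually drop the word "parametric", and geometric assertions about these objects are meant to hold for every $s\in S$.

A *figure* $\Phi$ is a finite set of parametric points and lines. It has a variable $X_p$ for each point and a variable $Y_\ell$ for each line. The system $\Delta(\Phi)$ consists of all inclusions of the following forms among these variables.

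- **(I0)** $\omega\le V\le E^+$ for every variable $V$.
- **(I1)** $X_p\le Y_\ell$, if $p$ lies on or above $\ell$.
- **(I2)** $X_r\le X_p\vee X_q$, if $r$ lies on the segment $pq$.
- **(I3)** $Y_\ell\wedge Y_{\ell'}\le Y_h$, if $H_\ell\cap H_{\ell'}\subseteq H_h$. Here $\ell=\ell'$ is allowed.
- **(I4)** $Y_\ell\wedge Y_{\ell'}\le X_q\vee(Y_\ell\wedge Y_{\ell'}\wedge Y_h)$, if $\ell$ and $\ell'$ cross at $q$, the line $h$ has slope strictly between theirs and passes strictly above $q$, and the points $h\cap\ell$ and $h\cap\ell'$ belong to $\Phi$.

A *chart* is a map $T(x,y)=(x+\xi,\ \varepsilon y+\sigma x+\tau)$ with $\varepsilon>0$. It extends to a linear automorphism of $E$ that preserves $\omega$ and $E^+$. A *placement* is a pair $(T,s)$ of a chart and a parameter. It places $p$ at $Tp(s)$ and $\ell$ at $T\ell(s)$.

A family of placements of $\Phi$ is *separated* if, for any two distinct members, every point placed by one lies on or above every line placed by the other.

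**Lemma 1.** *For a nonempty separated family $(T_k,s_k)$, the following canonical values solve $\Delta(\Phi)$:*
$$X_p=\omega\vee\bigvee_kT_kp(s_k),\qquad Y_\ell=\bigcap_kH_{T_k\ell(s_k)} .$$

*Proof.* (I0), (I2) and (I3) are immediate. (I1) follows from its hypothesis within one placement and from separation between different placements.

For (I4), let $v\in Y_\ell\wedge Y_{\ell'}$ lie outside $Y_h$. Then in some placement $v$ is on or above $\ell$ and $\ell'$ and strictly below $h$. So $v$ lies in the cone over the placed triangle with vertices $q$, $h\cap\ell$ and $h\cap\ell'$. The first vertex lies in $X_q$. The other two lie in $Y_\ell\wedge Y_{\ell'}\wedge Y_h$ by (I1). ∎

We now turn to arbitrary solutions. Given a solution of $\Delta(\Phi)$ and a placement $(T,s)$, call a point $p$ *correct* if $Tp(s)\in X_p$, and a line $\ell$ *correct* if $Y_\ell\subseteq H_{T\ell(s)}$.

Fix a finite set of points and lines, called the *inputs*. An object is *forced* if there is a figure $\Phi$, containing it and the inputs, with the following property: for every solution of $\Delta(\Phi)$ and every placement, if all inputs are correct, then so is the object. We say that $\ell$ *reaches* $q$ if the same holds with the conclusion $Tq(s)\in Y_\ell$.

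Enlarging a figure only adds inclusions, so finitely many such facts always have a common witnessing figure. By (I1) and convexity, a line reaches every point that lies between two forced points on it.

**Lemma 2.** *The following rules hold.*

- **(R1)** *Let $r$ be forced and lie strictly between $p$ and $q$ on a line. Suppose that through each of $p$ and $q$ there pass two forced lines, one of greater and one of smaller slope than $pq$. Then $q$ is forced.*
- **(R2)** *Let $\ell,h,\ell'$ pass through $r$, with the slope of $h$ strictly between the other two. Suppose that $h$ is forced and that each of $\ell,\ell'$ contains forced points on both sides of $r$. Then $\ell$ is forced.*
- **(R3)** *Let $\ell,h,\ell'$ be forced lines of constant slopes, that of $h$ strictly between the other two. Suppose that $\ell$ and $\ell'$ cross at $q$, that both reach $q$, and that $h$ passes strictly above $q$. Then $q$ is forced.*

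*Proof.* Take a common witnessing figure for the hypotheses and add all objects mentioned. For (R3) also add $h\cap\ell$ and $h\cap\ell'$, which are bounded because the slopes are constant. Fix a solution and a placement with correct inputs. We omit the placement from the notation.

(R1) By (I1), $X_p$ lies in the wedge $H_\ell\cap H_{\ell'}$ of the two forced lines through $p$. Likewise $X_q$ lies in the wedge at $q$. Let $\varphi=y-\mu x-ct$ be the linear form of the line $pq$. It is nonnegative on both wedges and vanishes there only on the rays $p$ and $q$, respectively. In particular $X_p\cap(-X_q)=\{0\}$, so $X_p\vee X_q=X_p+X_q$.

By (I2), $r=v+w$ with $v\in X_p$ and $w\in X_q$. Since $\varphi(r)=0$, the vectors $v$ and $w$ lie on the rays $p$ and $q$. Since $r\ne p$, we have $w\ne0$. Thus $q\in X_q$.

(R2) The cone $Y_\ell$ contains $\omega$ and a segment of $\ell$ around $r$. Suppose that it also contains a vector strictly below $\ell$. Then $r$ is an interior point of $Y_\ell$ in $E$. Hence a short segment of $\ell'$ around $r$ lies in $Y_\ell\wedge Y_{\ell'}$, and by (I3) in $Y_h\subseteq H_h$. This is impossible, because $\ell'$ crosses $h$ at $r$.

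(R3) Put $J=Y_\ell\wedge Y_{\ell'}\wedge Y_h$. By (I4), $q\in X_q\vee J$. Both $X_q$ and $J$ lie in the pointed cone $H_\ell\cap H_{\ell'}$, so their join is their sum. As $q$ is an extreme ray of that cone, $q\in X_q$ or $q\in J$. The second case is excluded by $J\subseteq H_h$. ∎

### A.3 What a Finite Core Forces

The *grid objects* are the points of $\mathbb Z^2$ and the lines through two such points. Call a bounded function $w:S\to\mathbb R^2$ *good* if the translate $\gamma+w$ is forced for every grid object $\gamma$.

The next lemma is what lets a figure reproduce itself. However large the figure is, a fixed finite part suffices to start it.

**Lemma 3.** *There is a finite set $\Gamma$ of grid objects such that a bounded $w$ is good whenever all members of $\Gamma+w$ are forced. The set $\Gamma$ contains the origin and a point on each of its lines.*

*Proof.* We only apply (R1) and (R2) to translated grid objects. Their hypotheses are invariant under translation, so we omit $w$.

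Call a grid line *basic* if its slope is $0,1,2$ or $3$. Choose $\psi>0$ such that any two of these four directions make an angle of at least $2\psi$. Fix $\theta$ with $\cos\psi<\theta<1$ and an integer $j\ge2/\sin\psi$. Let $\Gamma_R$ consist of the grid points of norm at most $R$ and the basic lines at distance at most $\theta R$ from the origin. We show that, for all large $R$, if $\Gamma_R$ is forced then so is $\Gamma_{R+1}$.

*Points.* Let $q$ be a grid point with $R<|q|\le R+1$. At most one basic direction makes an angle less than $\psi$ with the tangent at $q$ to the circle about the origin. Let $\mu_1<\mu_2<\mu_3$ be three other basic slopes. The lines through $q$ with these slopes have distance at most $(R+1)\cos\psi$ from the origin.

Choose $v=\pm(1,\mu_2)$ with $\langle v,q\rangle\le-|q|\sin\psi$. Put $r=q+jv$ and $p=q+(j+1)v$. For large $R$,
$$|r|^2\le|q|^2-4|q|+10j^2\le(|q|-1)^2\le R^2,$$
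so $r$ is forced. The lines of slopes $\mu_1,\mu_3$ through $p$ and through $q$ have distance at most $(R+1)\cos\psi+4(j+1)\le\theta R$ from the origin. So (R1) forces $q$.

*Lines.* Let $\ell$ be a basic line at distance at most $\theta(R+1)$ from the origin. Take a grid point $r$ of $\ell$ within distance $2$ of the foot of the perpendicular from the origin. Two of the other three basic slopes lie on the same side of the slope of $\ell$. Let $h$ and $\ell'$ be the lines through $r$ with these slopes, $h$ having the nearer one.

For large $R$, the distance of $h$ from the origin is at most $\theta(R+1)\cos\psi+2\le\theta R$. The grid points adjacent to $r$ on $\ell$ and $\ell'$ have norm at most $\theta(R+1)+6\le R$. So (R2) forces $\ell$.

Now let $\Gamma=\Gamma_R$ for a large $R$. It contains the origin, and each of its lines contains a grid point of norm at most $\theta R+2\le R$. By induction it forces all grid points and all basic lines. Any other grid line is then forced by (R2), since two basic slopes lie on the same side of its slope. ∎

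Now let $S\subseteq\mathbb R^d$ be bounded. Let $\pi_1,\dots,\pi_d$ be the coordinate functions on $S$, and put $\pi_0=0$. Take as inputs
$$\operatorname{in}(\gamma,i)=\gamma+(0,\pi_i)\qquad(\gamma\in\Gamma,\ 0\le i\le d).$$
Let $\mathcal V$ be the smallest set of functions on $S$ that contains $1,\pi_1,\dots,\pi_d$ and is closed under rational linear combinations and maxima.

**Lemma 4.** *For $u,u'\in\mathcal V$ and $k\in\mathbb Z$, the point $(k,u)$ and the line $y=ux+u'$ are forced.*

*Proof.* By Lemma 3 each $(0,\pi_i)$ is good. In particular $(0,0)$ is good, and hence so is $(0,1)$. For rational $\mu$ put $\varphi_\mu(v)=v_2-\mu v_1$.

*Step 1: crossing two translates of the grid.* Let $v,v'$ be good and let $\mu\ne\mu'$ be rational. We claim that the function $w$ determined by
$$\varphi_\mu(w)=\varphi_\mu(v),\qquad\varphi_{\mu'}(w)=\varphi_{\mu'}(v')$$
is good. We may assume $\mu<\mu'$.

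For a grid point $p$, let $\ell,\ell'$ be the grid lines through $p$ of slopes $\mu,\mu'$. The forced lines $\ell+v$ and $\ell'+v'$ cross at $p+w$. By boundedness, each contains forced points on both sides of $p+w$. A sufficiently high grid line of intermediate slope passes strictly above $p+w$. So (R3) forces $p+w$.

Let $g$ be a grid line through $p$. If its slope is outside $[\mu,\mu']$, then (R2), applied at $p+w$ with $\ell+v$ and $\ell'+v'$, forces $g+w$. For the remaining slopes, apply (R2) with two lines through $p+w$ of slopes greater than $\mu'$, which have just been forced. This proves the claim.

*Step 2: linear combinations.* Put $U_\mu=\{\varphi_\mu(v):v\text{ good}\}$. Since $\varphi_\mu$ is affine in $\mu$, Step 1 gives, for rational $\lambda$ and $\mu\ne\mu'$,
$$(1-\lambda)U_\mu+\lambda U_{\mu'}\subseteq U_{(1-\lambda)\mu+\lambda\mu'}.\tag{1}$$
As $0\in U_{\mu'}$, it follows that $\kappa U_\mu\subseteq U_\nu$ for all rational $\kappa\ne1$ and $\nu\neq\mu$. Every rational is a product of two rationals different from $1$. Passing through a third slope, we therefore get $\kappa U_\mu\subseteq U_\nu$ without restriction.

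So all $U_\mu$ equal one set $U$, which by (1) is a rational vector space. It contains $1$ and the $\pi_i$. For $u\in U=U_0=U_1$, Step 1 shows that $(0,u)$ is good.

*Step 3: maxima.* Let $u,u'\in U$ and $w=(0,\max(u,u'))$. For a grid line $g$ put $\ell=g+(0,u)$, $\ell'=g+(0,u')$ and $h=g+w$. Then $H_h=H_\ell\cap H_{\ell'}$, and (I3) gives $Y_h=Y_\ell\wedge Y_{\ell'}$. So $h$ is forced.

For a grid point $p$ of $g$, the points $p+(0,u)$ and $p+(0,u')$ are forced. Since $Y_\ell$ and $Y_{\ell'}$ contain $\omega$, the line $h$ reaches $p+w$. Apply this to the lines of slopes $\pm1$ through $p$, and use (R3) with a high horizontal grid line. This forces $p+w$. Hence $w$ is good and $\max(u,u')\in U$.

*Step 4.* We now have $\mathcal V\subseteq U$, so the points $(k,u)$ are forced. The line $y=ux+u'$ contains the forced points $(\pm1,u'\pm u)$. Choose an integer $K>\sup u$ and apply (R2) at $(0,u')$ with the lines $y=Kx+u'$ and $y=(K+1)x+u'$. ∎

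### A.4 Proof of Proposition 3

Fix a box map $(S,F,\rho)$. All distances in the next two paragraphs are taken in the maximum norm.

Every function $u$ on $S$ that is rational affine on each box belongs to $\mathcal V$. Indeed, let $u_i$ be its affine formula on the $i$th box and let $\delta_i\in\mathcal V$ be the distance from that box. The boxes are compact and disjoint, so $u=\min_i(u_i+K\delta_i)$ on $S$ for a large integer $K$.

In particular, with $F_0=0$ and $F_1,\dots,F_d$ the components of $F$, the functions $\rho$, $F_i$ and $\rho F_i$ lie in $\mathcal V$. So does $s\mapsto\operatorname{dist}(F(s),S)$.

**The figure.** Let $A_s$ be the chart $A_s(x,y)=(x+1,\ \rho(s)y+2x+1)$. Define the *outputs* by
$$\operatorname{out}(\gamma,i)(s)=A_s\bigl(\gamma+(0,F_i(s))\bigr)\qquad(\gamma\in\Gamma,\ 0\le i\le d).$$
For a point $\gamma=(x,y)$ this is the point $(x+1,\ \rho y+\rho F_i+2x+1)$. For a line $\gamma$ with equation $y=\mu x+c$ it is the line
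$$y=(\rho\mu+2)(x-1)+\rho c+\rho F_i+1 .$$
By Lemma 4 all outputs are forced. So are the origin $o$ and the horizontal line $g$ at height $\operatorname{dist}(F(s),S)$.

Let $\Phi$ be a common witnessing figure. Let $B\ge1$ be an integer that bounds the absolute values of all coordinates, slopes and intercepts in $\Phi$, and put $N=12B$.

**The system.** Take a frame and number variables $s=(s^1,\dots,s^d)$. Take $N$ copies of $\Delta(\Phi)$, with variables $X^j_p$ and $Y^j_\ell$ for $j\in\mathbb Z/N\mathbb Z$. Add the following conditions.

- *Start:* $s\in S$, and the inputs are correct in copy $0$ for the placement $(\mathrm{id},s)$.
- *Links:* $X^j_{\operatorname{out}(\gamma,i)}\le X^{j+1}_{\operatorname{in}(\gamma,i)}$ for points $\gamma$, and $Y^{j+1}_{\operatorname{in}(\gamma,i)}\le Y^j_{\operatorname{out}(\gamma,i)}$ for lines $\gamma$.
- *Tests:* $X^j_o\le Y^j_g$.
- *Limit:* $X^0_o\wedge\Lambda\le\omega$.

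Proposition 2 expresses the start condition. For $s\in S$, that is $\operatorname{dist}(s,S)=0$, use that $c=\max(a,b)$ means $c\ge a$, $c\ge b$ and $(c-a)(c-b)=0$.

Along an orbit $s_0,s_1,\dots$ put $T_0=\mathrm{id}$ and $T_{k+1}=T_k\circ A_{s_k}$. Then
$$T_k(x,y)=(x+k,\ \varepsilon_ky+\sigma_kx+\tau_k),$$
where $\sigma_0=\tau_0=0$ and
$$\sigma_{k+1}=\sigma_k+2\varepsilon_k,\qquad\tau_{k+1}=\tau_k+\sigma_k+\varepsilon_k.\tag{2}$$
By construction,
$$T_k\operatorname{out}(\gamma,i)(s_k)=T_{k+1}\operatorname{in}(\gamma,i)(s_{k+1}).\tag{3}$$
For an infinite orbit, (2) gives
$$\tau_k/k\longrightarrow2\sum_i\varepsilon_i\in(0,\infty].\tag{4}$$

**Every solution gives a divergent point.** Put $s_0=s$. We show by induction that $s_k\in S$ and that the inputs are correct in copy $k\bmod N$ for the placement $(T_k,s_k)$. For $k=0$ this is the start condition.

If it holds for $k$, then $o$, $g$ and the outputs are correct there too. The test puts $o$ on or above $g(s_k)$, so $s_{k+1}=F(s_k)$ has distance $0$ from $S$ and lies in $S$. The links and (3) complete the induction.

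Thus $X_o^0$ contains $(k,\tau_k)$ for all multiples $k$ of $N$. If $\sum\varepsilon_i$ were finite, then by (4) this closed cone would contain the vector $(1,2\sum\varepsilon_i,0)$. That contradicts the limit condition.

**Every divergent $N$-slow point gives a solution.** We first check separation.

**Lemma 5.** *Let $\Phi$ be bounded by $B\ge1$ as above, and let $N=12B$. Let $\varepsilon_k>0$ be non-increasing with $\varepsilon_{k+N}\ge\varepsilon_k/2$, and define $T_k$ by (2). If $|k-l|\ge N$, then for any parameters every point of $\Phi$ placed by $T_k$ lies on or above every line of $\Phi$ placed by $T_l$.*

*Proof.* Put $\delta=|k-l|$ and
$$J=|\sigma_k-\sigma_l|=2\sum_{i<\delta}\varepsilon_{\min(k,l)+i},\qquad G=\tau_k-\tau_l-\sigma_l(k-l).$$
The height of $T_k(x,y)$ above the $T_l$-image of the line with slope $\mu$ and intercept $c$ is
$$G+(\sigma_k-\sigma_l)x+\varepsilon_ky-\varepsilon_l\bigl(\mu(k-l+x)+c\bigr).$$
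Since $\delta+B+1\le2\delta$, this is at least $G-Q$, where $Q=BJ+B\varepsilon_k+2B\delta\varepsilon_l$.

Suppose $k>l$. Then $G=\sum_{i<\delta}(2\delta-2i-1)\varepsilon_{l+i}$. Both factors are non-increasing in $i$, so Chebyshev's sum inequality gives $G\ge\delta J/2$. Slowness gives $J\ge N\varepsilon_l$. Hence
$$Q\le BJ+3B\delta\varepsilon_l\le\delta J/12+\delta J/4\le G .$$

Suppose $k<l$. Then $G=\sum_{i<\delta}(2i+1)\varepsilon_{k+i}$. Both $\varepsilon_k$ and $\delta\varepsilon_l$ are at most $J/2$, so $Q\le3BJ$. In the sum
$$G-3BJ=\sum_{i<\delta}(2i+1-6B)\varepsilon_{k+i}$$
the terms with $i\ge N$ are positive. For $i<N$ we have $\varepsilon_k/2\le\varepsilon_{k+i}\le\varepsilon_k$, so the remaining terms add up to at least $(N^2/2-6BN)\varepsilon_k=0$. ∎

Now let $s$ be divergent and $N$-slow. By Lemma 5, the placements $(T_k,s_k)$ with $k\equiv j\pmod N$ are separated. Give copy $j$ the canonical values of this family. By Lemma 1 they solve $\Delta(\Phi)$.

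The start condition is immediate, and the links follow from (3). The tests hold by separation and because each $g(s_k)$ passes through $o$.

For the limit condition, (4) shows that for every $\mu$ there is $c$ with $\tau_k\ge\mu k+c$ for all $k$. So a vector $(x,y,0)$ of $X_o^0$ satisfies $x\ge0$ and $y\ge\mu x$ for every $\mu$. It therefore lies in $\omega$. ∎

### A.5 Proof of Theorem 1

**Definable sets are $\Sigma^1_1$.** Code a closed convex cone by a sequence of vectors whose closed conic hull it is. The Euclidean distance of a vector $z$ from the cone is an infimum over nonnegative rational combinations of these vectors. It is therefore arithmetical in $z$ and the code.

An inclusion $a\le b$ says that each generator of $a$ has distance $0$ from $b$. A code for $a\vee b$ is obtained by interleaving. Moreau's decomposition [17] gives $\operatorname{dist}(z,a)^2+\operatorname{dist}(z,a^\circ)^2=|z|^2$. Hence $b=a^\circ$ iff
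$$\operatorname{dist}(z,a)^2+\operatorname{dist}(z,b)^2=|z|^2\quad\text{for all }z\in\mathbb Q^n .$$
Meets reduce to joins and polars by de Morgan's law.

Quantify existentially over codes for all subterms and over a basis for the frame. The remaining conditions are arithmetical, so the set defined by a system is $\Sigma^1_1$.

**$\Sigma^1_1$ sets are definable.** Let $W\subseteq[0,1]^m$ be $\Sigma^1_1$. For a sequence $\beta$ of vectors in $\{0,1\}^m$ put $\operatorname{val}(\beta)=\sum_{t\ge0}2^{-t-1}\beta(t)$. By Kleene's normal form [19] there is a recursive tree with the following property: $\operatorname{val}(\beta)\in W$ iff, for some $f\in\mathbb N^{\mathbb N}$, all pairs $(\beta{\restriction}i,f{\restriction}i)$ lie in the tree.

Consider a machine $\mathcal M$ with oracle $(\beta,\zeta)$, where $\zeta$ is a bit sequence. It parses $\zeta$ as $0^{f(0)}1\,0^{f(1)}1\cdots$. After each complete block it checks the corresponding node of the tree. It emits a signal if the check succeeds, and otherwise loops silently. Then $\operatorname{val}(\beta)\in W$ iff $\mathcal M$ signals infinitely often for some $\zeta$. We may assume that its first $t$ steps query only positions below $t$.

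Let $\mathcal M^*$ be a machine with a work tape and a one-way input stream over $\{0,1\}^{m+1}$. Its tape initially holds a number $D$ in unary. In stage $t=0,1,2,\dots$ it does the following.

1. It reads and stores the letter $(\beta(t),\zeta(t))$.
2. It simulates $t$ steps of $\mathcal M$. If step $t$ emits a signal, it idles for at least $2^t$ steps.
3. It idles for at least $D$ steps and ends the stage with one step in a distinguished state *tick*.

Every stage is finite. For fixed $D$, a stage without a signal takes time polynomial in $t$. Give each step of stage $t$ the weight $2^{-t}$. Then the total weight is infinite iff there are infinitely many signals.

We now encode $\mathcal M^*$ by a box map, as in [11,20]. Represent the tape by two stacks and the unread input by a third. Encode a stack $a_1a_2\cdots$ over $\{0,\dots,b-1\}$ by $\sum_i2a_i(2b)^{-i}$. The blank is $0$, so the initial work stacks have rational codes. The top symbol $a$ is recognised from the disjoint intervals $[\frac{2a}{2b},\frac{2a+1}{2b}]$. Pushing or popping a known symbol is a rational affine map.

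A configuration consists of an integer for the control state, the three stack codes, and a register $x\in[0,1]^m$. When $\beta(t)$ is read, $x$ is replaced by $2x-\beta(t)$. Take one box for each control state and each triple of top symbols. Put $\rho=\frac12$ in the state *tick* and $\rho=1$ otherwise. This box map does not depend on $D$.

Let $s(D,\alpha,x)$ be the initial configuration with the real number $\alpha$ as its input stack. An infinite run pops the input infinitely often. So the orbit of $s(D,\alpha,x)$ stays in the boxes iff $\alpha$ codes a sequence $(\beta,\zeta)$ and $x=\operatorname{val}(\beta)$. In that case $\varepsilon_k=2^{-t}$ throughout stage $t$. Consequently, for every $D$,
$$x\in W\iff s(D,\alpha,x)\text{ is divergent for some }\alpha .$$

Take $N$ and the system from Proposition 3, and only now choose $D=N$. Ticks are then at least $N$ steps apart, so all these divergent points are $N$-slow. Adding the equations $s=s(N,\alpha,x)$, with number variables $\alpha$ and $x$, gives a negation-free system that defines $W$. ∎

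### A.6 Proof of Theorem 2

For $n\le2$, every cone in $\mathcal C_n$ has at most three generators. Membership in the value of a term is a first-order condition over the real field on the generators of its variables. So validity is decidable by Tarski's theorem.

For every $n$, the coding in A.5 expresses the existence of a counterexample to a rule by a $\Sigma^1_1$ condition, uniformly in the rule. So $\operatorname{Rul}(\mathcal C_n)$ is $\Pi^1_1$.

Let $n\ge3$ and let $K\subseteq\mathbb N$ be $\Sigma^1_1$-complete. By Theorem 1, one negation-free system with a number variable $x$ defines $\{1/(e+1):e\in K\}$. Let $\Delta_e$ be this system together with the equation $(e+1)x=1$. It is computable from $e$, and $\Delta_e\Rightarrow\mathbf 1\le\mathbf 0$ is valid iff $e\notin K$. ∎

### A.7 Proof of Theorem 3

Let $S$ be a single point and take $\Gamma$ as the set of inputs. The outputs are their images under $(x,y)\mapsto(x+1,y+2x+1)$, which are again grid objects. Let $h$ be the line $y=x$. By the proof of Lemma 3, a figure $\Phi$ of grid objects witnesses that the outputs and $h$ are forced.

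Define $B$ and $N$ as in A.4 and take $\varepsilon_k=1$. Then
$$T_k(x,y)=(x+k,\ y+2kx+k^2),$$
and $T_kh$ is the line through $(k,k^2)$ and $(k+1,(k+1)^2)$.

For a number variable $a$, put $M=a+B+1$. Let $\operatorname{Nat}(a)$ consist of

- $N$ copies of $\Delta(\Phi)$, with the inputs correct in copy $0$ for the identity chart;
- the links of A.4, each with its left side intersected with $Z_M$;
- the conditions $a\ge0$ and $(a,a^2)\in Y_h^j$ for all $j$.

**In every solution in $\mathcal C_n$, $a$ is a natural number.** We show that the inputs are correct in copy $k\bmod N$ for $T_k$ whenever $k\le a$. Assume this for $k$, with $k+1\le a$. Then the outputs are correct for $T_k$. The placed output points have abscissa at most $k+B<M$. So the links make the input points correct for $T_{k+1}$.

For an input line $\ell$, choose an input point $p$ on it. Then $T_{k+1}p$ lies in $Y^{k+1}_\ell$ by (I1), and it is interior to $Z_M$ in $E$. Suppose that $Y_\ell^{k+1}$ contained a vector outside $H_{T_{k+1}\ell}$. Adding a small positive multiple of it to $T_{k+1}p$ would give such a vector in $Y_\ell^{k+1}\wedge Z_M$. This contradicts the link, and the induction is complete.

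For $k=\lfloor a\rfloor$, the point $(a,a^2)$ therefore lies on or above $T_kh$. This means $(a-k)(a-k-1)\ge0$, so $a=k$.

**Every natural number $a$ has a solution in $\mathcal Q_n$.** Use the standard frame and a large integer $K$. Give copy $j$ the canonical values of the charts $T_k$ with $0\le k\le K$ and $k\equiv j\pmod N$. These cones are rational polyhedral, and they solve $\Delta(\Phi)$ by Lemmas 5 and 1. The inputs are correct in copy $0$, and $(a,a^2)$ lies on or above every $T_kh$.

All links hold even without $Z_M$, except those that involve the outputs placed by $T_K$. We show that these last outputs make no difference inside $Z_M$ when $K$ is large.

- The copies $T_kp$ of a point lie on a vertical translate of the parabola $y=x^2$. Once $T_{K-N}p$ lies to the right of $M$, omitting $T_Kp$ does not change the part of the hull inside $Z_M$.
- For a line $\ell$ with slope $\mu$ and intercept $c$, the height of $T_k\ell$ at $x$ is $-k^2+(2x-\mu)k+\mu x+c$. This decreases in $k$ for $k\ge x-\mu/2$. So $H_{T_{K-N}\ell}\wedge Z_M\le H_{T_K\ell}$ for large $K$.

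Thus all links hold. The remaining auxiliary cones can be taken in $\mathcal Q_n$ by Proposition 2.

**The reduction.** Given $P(a_1,\dots,a_r)$, let $\Delta_P$ consist of the systems $\operatorname{Nat}(a_i)$, over one frame and otherwise with disjoint variables, together with the equation $P=0$. If $P$ has a zero in the natural numbers, then $\Delta_P$ is solvable in $\mathcal Q_n$. Otherwise it is unsolvable in $\mathcal C_n$. Hence, for every $R$ between $\operatorname{Rul}(\mathcal C_n)$ and $\operatorname{Rul}(\mathcal Q_n)$,
$$(\Delta_P\Rightarrow\mathbf 1\le\mathbf 0)\in R\iff P\text{ has no zero in }\mathbb N^r .$$
So $R$ is $\Pi^0_1$-hard.

Finally, for each $k$, Tarski's theorem decides whether a rule has a counterexample consisting of cones with at most $k$ generators. It also decides whether given rational generators form a counterexample. So the complements of $\operatorname{Rul}(\mathcal P_n)$ and $\operatorname{Rul}(\mathcal Q_n)$ are recursively enumerable, and both sets are $\Pi^0_1$-complete. ∎
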